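\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sg}{\mathfrak{S}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\Uad}{U_{\rm ad}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\hel}{\mathfrak{h}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proj}{\operatorname{proj}}

\title{Risk-averse optimal feedback from noisy observations:\\ convexity and a sharp tractability threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The finite-horizon control of a linear parabolic partial differential equation (PDE) with random coefficients is studied when one realization is observed through $d$ noisy sensors. The entropic risk of a quadratic cost is minimized over all bounded causal controls. The control affects what is learned about the coefficients, so this is a dual control problem. It is shown that the problem is convex once the risk-aversion parameter $\theta$ reaches an explicit signal-to-noise gain $\theta_\star$. For $\theta>\theta_\star$ the optimal control is unique and is a Lipschitz feedback of the ensemble state and a risk-tilted posterior. In this case a multilevel Monte Carlo algorithm realizes an $\varepsilon$-optimal controller. Its expected number of linear PDE time steps is $\mathcal O(\varepsilon^{-6-\delta})$ for fixed $d$ and any $\delta>0$, and polynomial in $d$ for fixed $\varepsilon$, whatever the dimensions of the state and the uncertainty. The threshold cannot be lowered: for every $r>1$, approximating the optimal risk within a fixed constant is NP-hard for problems with $\theta_\star\le r\theta$, uniformly bounded data, and box constraints.
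\end{abstract}

\section{Introduction}

A feedback law should react to the system that is actually running. For PDEs with random coefficients this is a demanding requirement. The controller faces one realization, does not know which, and sees it only through noisy sensors.

Guth and Kunisch~\cite{GK} construct a Riccati-based risk-averse feedback for such equations. It acts on the ensemble of the states of all realizations, which can be simulated but not measured, and they leave its update by observational data to future research. They also remark that the exponential weights generated by the entropic risk measure resemble a Bayesian likelihood. The present paper starts from the fact that the two exponents have opposite signs.

We consider the problem
\begin{equation}\label{eq:J}
\begin{split}
&\min_u J(u),\qquad J(u):=\mathcal R_\theta(\Phi),\\
&\Phi:=\frac12\int_0^T\big(\|C(y(\sigma;t)-g(t))\|_H^2+\|u(t)\|_U^2\big)\dd t+\frac12\|P(y(\sigma;T)-g_T)\|_H^2,
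\end{split}
\end{equation}
subject to
\begin{equation}\label{eq:sys}
\dot y(\sigma;t)=A(\sigma)y(\sigma;t)+Bu(t)+f(t),\qquad y(\sigma;0)=y_0(\sigma).
\end{equation}
The parameter $\sigma$ is hidden. The input $u(t)\in\Uad$ may depend in any way on the past of the measurement
\begin{equation}\label{eq:obs}
\dd Y_t=Oy(\sigma;t)\,\dd t+\dd W_t .
\end{equation}
Here $W$ is a standard Brownian motion in $\R^d$, so the noise level is absorbed into $O$. An input both steers the state and changes how informative $Y$ is about $\sigma$. This dual effect~\cite{Feldbaum,BT} destroys certainty equivalence and, in general, convexity.

\paragraph{Uncertain parameters}
The parameter has an arbitrary Borel law $\mu$ on a compact metric space $\Sg$. This includes finite ensembles and the uniform product measure on $[-1,1]^{\mathbb N}$ used in~\cite{GK}. Only continuity with respect to $\sigma$ is required, and no identifiability is assumed.

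\paragraph{Entropic risk measure}
For $\theta>0$ let $\mathcal R_\theta(X):=\theta^{-1}\log\E[\e^{\theta X}]$, where the expectation includes the measurement noise. Since the control is now random, we apply $\mathcal R_\theta$ to the total cost. For deterministic controls this is the type of criterion used in~\cite{GKKSS}. In~\cite{GK} the risk is taken at each time separately. For deterministic controls and $C=0$ the two criteria agree up to a rescaling of $\theta$.

\paragraph{Main results}
Let $(G_\sigma v)(t):=\int_0^t\e^{(t-s)A(\sigma)}Bv(s)\,\dd s$, and define
\begin{equation}\label{eq:thr}
\theta_\star:=\sup_{\sigma\in\Sg}\ \sup_{v\neq0}\ \frac{\|OG_\sigma v\|^2}{\|v\|^2+\|CG_\sigma v\|^2+\|P(G_\sigma v)(T)\|_H^2},
\end{equation}
where unmarked norms are $L^2$-norms in time. This finite number is the largest signal-to-noise ratio that one unit of cost can buy. If $|Oy|\le\varsigma^{-1}\|Cy\|_H$ for all $y$, as when the penalized output is measured with noise level $\varsigma$, then $\theta_\star\le\varsigma^{-2}$ for all dynamics, horizons and priors. One may also replace $OG_\sigma$ by its deviation from a nominal model (Remark~\ref{rem:center}). Under the standard parabolic assumptions of Section~\ref{sec:form} we prove the following.
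\begin{enumerate}
\item For $\theta\ge\theta_\star$ the problem is convex in the policy (Theorem~\ref{thm:convex}). For $\theta>\theta_\star$ it has a unique solution, with or without convex control constraints. This solution is a Lipschitz feedback of the ensemble state and of weights that combine prior, likelihood and risk (Theorem~\ref{thm:feedback}).
\item For $\theta>\theta_\star$ the optimal risk and an $\varepsilon$-optimal controller can be computed with an expected number of $\mathcal O(\varepsilon^{-4-\delta})$ and $\mathcal O(\varepsilon^{-6-\delta})$ PDE time steps, respectively, for fixed $d$. For fixed $\varepsilon$ and bounded $\Uad$, a number polynomial in $d$ suffices whenever $\theta\ge\theta_\star$ (Theorem~\ref{thm:alg}). The constants depend on norms of the data, but not on $\dim H$, $\dim U$, $\Sg$ or $\mu$.
\item If $\theta_\star/\theta$ may exceed one by any fixed amount, approximation within a fixed $\varepsilon$ is NP-hard (Theorem~\ref{thm:hard}). The hard instances have two parameter values, box constraints, uniformly bounded data, and a growing number of actuators and sensors.
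\end{enumerate}
The convex regime is not one in which learning is negligible. Optimal controls may probe at arbitrarily large amplitude (Remark~\ref{rem:probe}).

\paragraph{Related work}
The closest idea is due to Dvijotham, Fazel and Todorov~\cite{DFT}. They show that Gaussian noise added to the \emph{input} makes risk-averse policy search convex when $\theta$ times the control weight dominates the inverse noise covariance. Theorem~\ref{thm:convex} uses the same cancellation of quadratic exponents. Here the input is noise-free, and the term that is cancelled is the dual effect.

The information state of risk-sensitive control is classical~\cite{Whittle,BvS,JBE}. In Bayesian adaptive control an optimal law adapted to the observations need not exist~\cite{BKR}. Recent works characterize the value by Hamilton--Jacobi--Bellman equations~\cite{CKM,CKW}, prove convergence of particle approximations~\cite{LTY}, or solve particular dual control problems~\cite{Rantzer,WLH}. An ensemble Riccati feedback applied to the true state is analyzed in~\cite{GKR}. We are not aware of an earlier convexity or tractability threshold for dual control.

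Deriving Lipschitz feedback from convexity is familiar from fully observed problems~\cite{CD}. Our algorithm adapts multilevel Picard iterations~\cite{EHJK}, and uses multilevel and randomized estimators~\cite{Giles,RG} and random evaluation times~\cite{Stengle}. For convex multistage programs with exogenous information, policies are evaluated recursively in~\cite{ZJ}, at a cost exponential in a power of $1/\varepsilon$ or in the number of stages.

\subsection{Notation}
We write $\|\cdot\|_\infty$ for the supremum norm over $\Sg$, and $\proj$ for the metric projection onto $\Uad$. The Hellinger distance of probability measures is $\hel(\pi,\pi'):=(\int(\sqrt{\dd\pi}-\sqrt{\dd\pi'})^2)^{1/2}$. The symbol $\propto$ means equality after normalization to total mass one. Indices of inner products are omitted.

\section{Problem formulation}\label{sec:form}

Let $V\subset H\subset V'$ be a Gelfand triple of real separable Hilbert spaces; $V=H=\R^k$ is allowed. We assume that $A:\Sg\to\mathcal L(V,V')$ is continuous and that, for some $C_A>0$ and $\rho\ge0$,
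\[
\|A(\sigma)\|_{\mathcal L(V,V')}\le C_A,\qquad -\langle A(\sigma)v,v\rangle+\rho\|v\|_H^2\ge C_A^{-1}\|v\|_V^2\qquad(v\in V,\ \sigma\in\Sg).
\]
Further, $U$ is a separable Hilbert space, $B\in\mathcal L(U,H)$, $C,P\in\mathcal L(H)$, $O\in\mathcal L(H,\R^d)$, $f\in L^\infty(0,T;H)$, $g:[0,T]\to H$ is Lipschitz, $g_T\in H$, and $y_0\in\mathcal C(\Sg;H)$. The set $\Uad\subset U$ is closed and convex and contains $0$. Unless stated otherwise, it lies in the ball of radius $R$. Theorem~\ref{thm:feedback} removes this restriction for $\theta>\theta_\star$.

A \emph{data bound} is a common upper bound for $T^{\pm1}$, $\theta^{\pm1}$, $C_A$, $\rho$, $R$ and the norms of $B,C,P,O,f,g,g_T,y_0$. We put $\kappa:=\theta-\theta_\star$. The letter $c$ denotes constants that depend only on a data bound and, from Section~\ref{sec:feedback} on, on a positive lower bound for $\kappa$. In particular, they do not depend on $d$.

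The semigroups $S_\sigma(t):=\e^{tA(\sigma)}$ are analytic~\cite[Sect.~3.6]{Tanabe}. In $\mathcal L(H)$, for $0<t\le T$ and $0\le h\le T-t$,
\begin{equation}\label{eq:sg}
\|S_\sigma(t)\|\le\e^{\rho t},\qquad\|A(\sigma)S_\sigma(t)\|\le\frac ct,\qquad\|S_\sigma(t+h)-S_\sigma(t)\|\le c\min\Big\{1,\frac ht\Big\}.
\end{equation}
Solutions of~\eqref{eq:sys} are continuous on $\Sg\times[0,T]$, see~\cite[Lemma~2.1]{GK}.

\paragraph{Admissible controls}
We use the reference probability formulation~\cite{FP}. An admissible control consists of a filtered probability space $(\Omega,(\mathcal G_s),\mathbb P_0)$, a $(\mathcal G_s)$-Brownian motion $Y$, and a bounded, progressively measurable, $\Uad$-valued process $u$. It is called \emph{strict} if $u$ is adapted to the filtration $(\mathcal Y_s)$ of $Y$. Thus all bounded causal functionals of the measurements are admissible, and so are their randomizations.

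We start the problem at an arbitrary time $t<T$ from a pair $x=(\xi,\pi)$, where $\xi\in\mathcal C(\Sg;H)$ and $\pi$ is a probability measure on $\Sg$. Let $y$ solve the state equation with $y(\sigma;t)=\xi(\sigma)$, and let $\Phi$ be the cost on $[t,T]$. Set
\[
\log\Lambda:=\int_t^T\langle Oy,\dd Y\rangle-\frac12\int_t^T|Oy|^2\dd s,\qquad\Psi:=\theta\Phi+\log\Lambda,\qquad F(t,x;u):=\int_\Sg\E_0[\e^{\Psi}]\,\dd\pi .
\]
By Girsanov's theorem, under $\Lambda\,\dd\pi\,\dd\mathbb P_0$ the parameter has law $\pi$, and \eqref{eq:obs} holds with a Brownian motion $W$ independent of $\sigma$. Hence $J(u)=\theta^{-1}\log F(0,(y_0,\mu);u)$. Its infimum is denoted by $J^\star$.

Let $R_t:=\e^{\rho t}(\|y_0\|_\infty+t\|B\|R+t\|f\|_{L^\infty})$. The sets
\[
X_t:=\{(\xi,\pi):\|\xi\|_\infty\le R_t\},\qquad\dist(x,x'):=\|\xi-\xi'\|_\infty+\hel(\pi,\pi'),
\]
increase with $t$. For $x\in X_t$, every admissible control gives $\|y(\cdot;s)\|_\infty\le R_s$ and $0\le\Phi\le\bar\Phi$ with a constant $\bar\Phi\le c$. Moreover, $\E_0[\Lambda^{\pm8}]\le c$.

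\begin{remark}\label{rem:center}
The controller can subtract a known response from the measurement, as with the purified outputs of~\cite{BBN}. Let $\bar A$ satisfy the assumptions on $A(\sigma)$, and let $\bar y=\bar Gu$ solve $\dot{\bar y}=\bar A\bar y+Bu$, $\bar y(0)=0$. Then $\tilde Y=Y-\int O\bar y\,\dd s$ is a Brownian motion after a Girsanov change of $\mathbb P_0$ that does not involve $\sigma$. This maps admissible controls bijectively, and with the same cost, to those of the system with state $(y,\bar y)$ and observation operator $O(y-\bar y)$. The results below therefore apply to this system, whose threshold is~\eqref{eq:thr} with $O(G_\sigma-\bar G)$ in the numerator. In this form $\theta_\star$ is quadratic in the size of the model error, and it vanishes if only $y_0$ is uncertain.
\end{remark}

\section{Convexity of the risk-averse problem}

For fixed $\sigma$ we introduce the adjoint state, which is not adapted:
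\begin{equation}\label{eq:adj}
\begin{split}
p(s):={}&S_\sigma(T-s)^*P^*P(y(T)-g_T)+\int_s^TS_\sigma(r-s)^*C^*C(y(r)-g(r))\,\dd r\\
&+\frac1\theta\int_s^TS_\sigma(r-s)^*O^*\big(\dd Y_r-Oy(r)\,\dd r\big).
\end{split}
\end{equation}
The last term carries the dual effect. Replace $\xi(\sigma)$ by $\xi(\sigma)+e$ with $e\in H$, and $u$ by a control $u+v$ on the same probability space. Extending $v$ by zero to $[0,t)$, the state changes by $\delta y=S_\sigma(\cdot-t)e+G_\sigma v$. Expanding the squares and using the stochastic Fubini theorem, we find that $\Psi$ increases by exactly
\begin{equation}\label{eq:exp}
\theta\langle p(t),e\rangle+\theta\int_t^T\langle u+B^*p,v\rangle\,\dd s+\frac12Q_\sigma(e,v),
\end{equation}
where
\[
Q_\sigma(e,v):=\theta\big(\|v\|^2+\|C\delta y\|^2+\|P\delta y(T)\|_H^2\big)-\|O\delta y\|^2 .
\]
If $\kappa\ge0$, then \eqref{eq:thr} gives $Q_\sigma(0,v)\ge\kappa\|v\|^2$. Define
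\[
\mathcal N_\sigma(s):=\e^\Psi(u(s)+B^*p(s)),\qquad\dd\mathbb Q:=F(t,x;u)^{-1}\e^\Psi\,\dd\pi\,\dd\mathbb P_0 .
\]
From $\e^b\ge\e^a(1+b-a)$ and $\e^\Psi\ge\Lambda$ we obtain, for $\kappa\ge0$,
\begin{equation}\label{eq:conv}
F(t,x;u+v)\ge F(t,x;u)+\theta\int_\Sg\E_0\int_t^T\langle\mathcal N_\sigma,v\rangle\,\dd s\,\dd\pi+\frac\kappa2\int_\Sg\E_0\big[\Lambda\|v\|^2\big]\dd\pi .
\end{equation}

\begin{theorem}\label{thm:convex}
Let $\theta\ge\theta_\star$. Then $\log F(t,x;\cdot)$ is convex on the controls defined on a common filtered space with a common $Y$. If $\Uad$ is bounded, its minimum over all admissible controls is attained by a strict control. A strict control $u^\star$ is optimal if and only if
\begin{equation}\label{eq:foc}
u^\star(s)=\proj\big(-\E_{\mathbb Q}[B^*p(s)\mid\mathcal Y_s]\big)\qquad\text{for a.e. }s,\text{ a.s.},
\end{equation}
where $p$ and $\mathbb Q$ belong to $u^\star$. In that case every admissible $u$ satisfies, with the likelihood $\Lambda^\star$ of $u^\star$,
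\begin{equation}\label{eq:growth}
F(t,x;u)-F(t,x;u^\star)\ge\frac\kappa2\int_\Sg\E_0\big[\Lambda^\star\|u-u^\star\|^2\big]\dd\pi .
\end{equation}
In particular, the optimal control is unique if $\theta>\theta_\star$.
\end{theorem}

\begin{proof}
By~\eqref{eq:exp}, $\Psi$ is almost surely convex along segments of controls. The measure $\pi\otimes\mathbb P_0$ does not depend on the control, so H\"older's inequality shows that $\log F$ is convex.

\emph{Existence.} The strict controls form a bounded closed convex subset of $L^2((t,T)\times\Omega;U)$ over the Wiener space. Convergence in this space implies convergence of $\Psi$ in probability. By Fatou's lemma the convex functional $F$ is lower semicontinuous, and so it has a minimizer $u^\star$ among strict controls.

\emph{Optimality condition.} The second term on the right of~\eqref{eq:conv} is the directional derivative of $F$, by monotone convergence of the difference quotients. It is nonnegative at $u^\star$ for every strict $u^\star+v$. Localizing in $(s,\omega)$ gives
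\begin{equation}\label{eq:vi}
\Big\langle\E_0\Big[\int_\Sg\mathcal N_\sigma(s)\,\dd\pi\Bigm|\mathcal Y_s\Big],\,z-u^\star(s)\Big\rangle\ge0\qquad\text{for all }z\in\Uad .
\end{equation}
By Bayes' formula this is equivalent to~\eqref{eq:foc}.

\emph{Sufficiency and uniqueness.} Let a strict $u^\star$ satisfy~\eqref{eq:vi}, and regard it as a functional of $Y$ on the space of any admissible $u$. Then $\mathcal N_\sigma(s)$ is a functional of $Y$, whose increments after $s$ are independent of $\mathcal G_s$. Hence $\mathcal Y_s$ can be replaced by $\mathcal G_s$ in~\eqref{eq:vi}. Taking $z=u(s)$ and using~\eqref{eq:conv} yields~\eqref{eq:growth}.
\end{proof}

\section{Optimal feedback law}\label{sec:feedback}

From now on $\theta>\theta_\star$, unless stated otherwise. The \emph{information state} generated from $(t,x)$ by a control and a measurement is $x_s:=(y(\cdot;s),\pi_s)\in X_s$, where
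\begin{equation}\label{eq:filter}
\pi_s(\dd\sigma)\propto\exp\Big(\int_t^s\langle Oy(\sigma),\dd Y\rangle-\frac12\int_t^s|Oy(\sigma)|^2\dd r+\frac\theta2\int_t^s\|C(y(\sigma)-g)\|_H^2\,\dd r\Big)\pi(\dd\sigma).
\end{equation}
This is the Bayesian posterior, tilted towards the realizations that have been expensive so far. Using the optimal control for $(t,x)$, define
\begin{equation}\label{eq:K}
(w,a)(t,x):=\int_\Sg\E_0\big[\e^\Psi(1,B^*p(t))\big]\dd\pi,\qquad\K(t,x):=\proj\Big(-\frac{a(t,x)}{w(t,x)}\Big).
\end{equation}
Note that $w=\min_uF\ge1$. We first show that the filter is stable and that $\K$ is Lipschitz continuous.

\begin{lemma}\label{lem:filter}
Let $W$ be a Brownian motion, and let $\phi$ be deterministic with $\|\phi\|\le1$. For $k=1,2$, let $b_k$, $z_k$, $q_k$ be progressively measurable, bounded by $c$, and take values in $\R^d$, $\mathcal C(\Sg;\R^d)$, $\mathcal C(\Sg;\R)$, respectively. Put $\dd Y_k=(b_k+\phi)\dd s+\dd W$ and
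\[
\pi_{k,s}\propto\exp\Big(\int_t^s\langle z_k,\dd Y_k\rangle+\int_t^s\big(q_k-\tfrac12|z_k|^2\big)\dd r\Big)\pi .
\]
Then $\E\,\hel(\pi_{k,s},\pi_{k,s'})^2\le c|s-s'|$ and
\[
\E\,\hel(\pi_{1,s},\pi_{2,s})^2\le c\,\E\int_t^s\big(|b_1-b_2|^2+\|z_1-z_2\|_\infty^2+\|q_1-q_2\|_\infty^2\big)\dd r .
\]
\end{lemma}

\begin{proof}
We drop $k$. Let $\psi:=(\dd\pi_s/\dd\pi)^{1/2}$, which is a unit vector in $L^2(\pi)$, and denote averages with respect to $\pi_s$ by a bar. It\^o's formula gives
\[
\dd\psi=\tfrac12\psi\langle z-\bar z,\dd Y\rangle+\psi\big(\tfrac12(q-\bar q)-\tfrac14(|z|^2-|\bar z|^2)+\tfrac18|z-\bar z|^2\big)\dd s .
\]
We have $|\bar z_1-\bar z_2|\le\|z_1-z_2\|_\infty+2\|z_1\|_\infty\|\psi_1-\psi_2\|_{L^2(\pi)}$, and likewise for $q$. The two coefficients are therefore bounded Lipschitz functions of $(\psi,z,q)$, with values in $L^2(\pi;\R^d)$ and $L^2(\pi)$. The norm of the first space is the Hilbert--Schmidt norm in the It\^o isometry, so no factor $d$ appears. Both claims follow from that isometry, the Cauchy--Schwarz inequality for the terms containing $\phi$, and Gronwall's lemma.
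\end{proof}

For fixed $\sigma$, an initial value $\xi\in H$ with $\|\xi\|_H\le R_t$, and a strict control $u$, put
\[
\Gamma_\sigma(\xi,u):=\E_0\big[\e^\Psi(1,p(t))\big]\in\R\times H .
\]
Let $\Gamma^0_\sigma$ be its first component. By~\eqref{eq:exp}, the second component is $\theta^{-1}\nabla_\xi\Gamma^0_\sigma$.

\begin{lemma}\label{lem:Gamma}
Let $(\xi,u)$ and $(\xi',u')$ have the likelihoods $\Lambda$ and $\Lambda'$. Put $r:=(\E_0[\Lambda\|u-u'\|^2])^{1/2}$, and define $r'$ in the same way with $\Lambda'$. Then $|\Gamma_\sigma|\le c$ and
\[
|\Gamma_\sigma(\xi,u)-\Gamma_\sigma(\xi',u')|+r'\le c\,(\|\xi-\xi'\|_H+r).
\]
\end{lemma}

\begin{proof}
Let $\delta:=\|\xi-\xi'\|_H+r$. The squared Hellinger distance is bounded by the relative entropy, so
\[
\E_0\big(\sqrt\Lambda-\sqrt{\Lambda'}\big)^2\le\E_0\Big[\Lambda\log\frac\Lambda{\Lambda'}\Big]=\frac12\E_0\big[\Lambda\|O(y-y')\|^2\big]\le c\delta^2 .
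\]
Since $\|u-u'\|\le c$, this gives $r'\le c\delta$.

For a unit vector $e\in H$ let $Z:=\e^{\theta\Phi}\langle p(t),e\rangle$, and define $Z'$ analogously. The variable $\zeta:=\int_t^T\langle OS_\sigma(s-t)e,\dd Y_s\rangle$ is the same for both pairs. Its second moment is at most $c$ under both $\Lambda\,\dd\mathbb P_0$ and $\Lambda'\dd\mathbb P_0$. By~\eqref{eq:adj},
\[
|Z|+|Z'|\le c(1+|\zeta|),\qquad|Z-Z'|\le c(1+|\zeta|)\big(\|\xi-\xi'\|_H+\|u-u'\|\big).
\]
Now write
\[
\Lambda Z-\Lambda'Z'=\Lambda(Z-Z')+(\sqrt\Lambda-\sqrt{\Lambda'})(\sqrt\Lambda+\sqrt{\Lambda'})Z'
\]
and apply the Cauchy--Schwarz inequality to both terms. The first component is treated in the same way, with $Z=\e^{\theta\Phi}$.
\end{proof}

\begin{lemma}\label{lem:Lip}
The functions $w$, $a$ and $\K$ are bounded by $c$ and $c$-Lipschitz on $X_t$.
\end{lemma}

\begin{proof}
Let $u$ and $u'$ be optimal for $x=(\xi,\pi)$ and $x'=(\xi',\pi')$, and let $r(\sigma)$, $r'(\sigma)$ be as in Lemma~\ref{lem:Gamma}. Put $\eta:=\|\xi-\xi'\|_\infty$, $I^2:=\int r^2\,\dd(\pi+\pi')$, and
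\[
D(\sigma):=\Gamma^0_\sigma(\xi(\sigma),u')-\Gamma^0_\sigma(\xi(\sigma),u).
\]
Define $D'$ in the same way with $\xi'$ in place of $\xi$. Lemma~\ref{lem:Gamma} gives $|D|\le cr$ and $r\le c(r'+\eta)$. Integrating $\nabla_\xi\Gamma_\sigma^0$ along the segment from $\xi(\sigma)$ to $\xi'(\sigma)$, it also gives $|D-D'|\le c\eta(\eta+r)$.

Adding~\eqref{eq:growth} for the two problems, we obtain
\begin{align*}
\frac\kappa2\Big(\int r^2\dd\pi+\int r'^2\dd\pi'\Big)&\le\int D\,\dd(\pi-\pi')+\int(D-D')\,\dd\pi'\\
&\le c\,\hel(\pi,\pi')\,I+c\eta(\eta+I).
\end{align*}
The last step uses $\dd\pi-\dd\pi'=(\sqrt{\dd\pi}-\sqrt{\dd\pi'})(\sqrt{\dd\pi}+\sqrt{\dd\pi'})$. Hence $I^2\le c\eta^2+cI\dist(x,x')$, and so $I\le c\dist(x,x')$. By Lemma~\ref{lem:Gamma} again,
\[
|(w,a)(t,x)-(w,a)(t,x')|\le c\big(\eta+I+\hel(\pi,\pi')\big)\le c\dist(x,x').
\]
The claim for $\K$ follows since $w\ge1$ and $\|a\|_U\le c$.
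\end{proof}

\begin{theorem}\label{thm:feedback}
Let $\theta>\theta_\star$. If $\Uad$ is bounded, the unique optimal control of \eqref{eq:J}--\eqref{eq:obs} is
\begin{equation}\label{eq:law}
u^\star(s)=\K\big(s,y(\cdot;s),\pi_s\big),
\end{equation}
where $\K(s,\cdot)$ is $c$-Lipschitz on $X_s$. The closed loop \eqref{eq:sys}, \eqref{eq:obs}, \eqref{eq:filter}, \eqref{eq:law} has a unique strong solution, and its control is adapted to $Y$.

If $\Uad$ is unbounded, there is $R_0$, depending only on $\kappa$ and a bound for the remaining data, such that the optimal control for $\Uad\cap\{\|u\|_U\le R_0\}$ is the unique optimal control for $\Uad$.
\end{theorem}

\begin{proof}
\emph{Feedback representation.} Let $u^\star$ be optimal for $(t,x)$, with information state $x_s^\star$, and fix $s>t$. Split $\Psi$ into its parts on $[t,s]$ and $[s,T]$. The first part is $\mathcal Y_s$-measurable, and its exponential times $\pi$ is a positive multiple of $\pi^\star_s$. The increments of $Y$ after $s$ are independent of $\mathcal Y_s$. By Fubini's theorem, for almost every path up to time $s$ the continuation of $u^\star$ satisfies~\eqref{eq:foc} for the problem started at $(s,x^\star_s)$. It is therefore the optimal control of that problem, and
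\[
\E_{\mathbb Q}[B^*p(s)\mid\mathcal Y_s]=(a/w)(s,x_s^\star)\qquad\text{a.s.}
\]
Together with~\eqref{eq:foc} this proves~\eqref{eq:law}.

As $s\downarrow t$, the left-hand side tends in probability to $(a/w)(t,x)$, because $p$ is $L^1$-continuous and $\mathcal Y_{t+}$ is trivial. Also $x^\star_s\to x$ in probability. By Lemma~\ref{lem:Lip}, $\K(\cdot,x)$ is right-continuous. This ensures the measurability of the compositions with $\K$ used here and below.

\emph{Closed loop.} Let $x^u$ be the information state generated by $u$. Here either $Y$ is a given Brownian motion, or $\dd Y=Oy(\sigma^\dagger)\dd s+\dd W$ for a given parameter $\sigma^\dagger$ and Brownian motion $W$. In both cases Lemmas~\ref{lem:filter} and~\ref{lem:Lip} yield
\[
\E\|\K(s,x^u_s)-\K(s,x_s^{u'})\|_U^2\le c\int_t^s\E\|u-u'\|_U^2\,\dd r .
\]
Hence $u\mapsto\K(\cdot,x^u)$ has exactly one fixed point among progressively measurable $\Uad$-valued processes. In the first case this is $u^\star$. In the second case $Y$ is a Brownian motion after a Girsanov transformation, so the fixed point is the functional $u^\star$ evaluated at $Y$.

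\emph{Unbounded constraint sets.} Let $u^\star$ be optimal at $(t,x)$ for $\Uad\cap\{\|u\|_U\le R\}$. In this step $c$ does not depend on $R$. We have
\[
Q_\sigma(e,v)\ge\kappa\|v\|^2-c\|e\|_H\|v\|-c\|e\|_H^2\ge-c\|e\|_H^2 .
\]
Use~\eqref{eq:exp} with $v=-u^\star$, then Jensen's inequality under $\mathbb Q$, and then~\eqref{eq:vi}. This gives
\[
\log F(t,(\xi+e,\pi);0)\ge\log w(t,x)+\theta\langle\E_{\mathbb Q}\,p(t),e\rangle-c\|e\|_H^2 .
\]
The left-hand side is at most $c(1+\|\xi\|_\infty^2+\|e\|_H^2)$, and $\log w\ge0$. Letting $e$ range over the sphere of radius $1+\|\xi\|_\infty$, we find $\|\K(t,x)\|_U\le c(1+\|\xi\|_\infty)$.

By~\eqref{eq:law} and Gronwall's lemma, the optimal control from $(0,(y_0,\mu))$ is bounded by some $R_0$ that does not depend on $R$. By uniqueness it is the same for all $R\ge R_0$. Since every admissible control is bounded, the claim follows.
\end{proof}

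\section{Discretization and convergence}\label{sec:alg}

The feedback~\eqref{eq:K} is an expectation along the optimal closed loop, which involves $\K$ only at later times. We use this to evaluate $\K$ recursively at the current information state, without any grid in $X_t$.

Work is counted in \emph{PDE steps}. One step solves the linear state equation with a constant control, or the homogeneous adjoint equation, for one parameter value on one time interval. Each step comes with a bounded number of applications of the given operators, projections and random draws. Spatial discretization and rounding are not analyzed.

\subsection{The algorithm}

A \emph{rule} maps $(s,x')$ with $x'\in X_s$ to a random pair $\hat U=(\hat u,\hat k)\in U\times\R$, using fresh randomness at each call. The second entry estimates the squared norm of the control.

\begin{algorithm}[Sampled loop]\label{alg:loop}
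Given are $(t,x)$ with $x=(\xi,\pi)\in X_t$, a level $l\ge1$, a rule, a parameter $\sigma^\dagger$, and a noise path $W$. Put $h:=2^{-l}(T-t)$, $t_i:=t+ih$, $\hat y(t):=\xi$, and $\hat\pi_0:=\pi$. Let $\tilde y_i$ denote the projection of $\hat y(t_i)$, for each $\sigma$, onto the ball of radius $R_{t_i}$ in $H$. For $i=0,\dots,2^l-1$:
\begin{enumerate}
\item Draw $\tau_i$ uniformly from $[t_i,t_{i+1}]$. Call the rule at $(\tau_i,\hat x_i)$, where $\hat x_i:=(\tilde y_i,\hat\pi_i)$, to obtain $(\hat u_i,\hat k_i)$.
\item Advance $\hat y$ to $t_{i+1}$ by the state equation with the constant control $\hat u_i$.
\item With $\Delta W_i:=W_{t_{i+1}}-W_{t_i}$ and $\Delta Y_i:=hO\tilde y_i(\sigma^\dagger)+\Delta W_i$, set
\[
\hat\pi_{i+1}\propto\exp\big(\langle O\tilde y_i,\Delta Y_i\rangle-\tfrac h2|O\tilde y_i|^2+\tfrac{\theta h}2\|C(\tilde y_i-g(t_i))\|_H^2\big)\hat\pi_i .
\]
\end{enumerate}
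Finally, with all states and semigroups taken at $\sigma^\dagger$, compute
\begin{align*}
\hat\Phi&:=\tfrac h2\sum_i\big(\|C(\tilde y_i-g(t_i))\|_H^2+\hat k_i\big)+\tfrac12\|P(\tilde y_{2^l}-g_T)\|_H^2,\\
\hat p&:=S(T-t)^*P^*P(\tilde y_{2^l}-g_T)+\sum_iS(t_i-t)^*\big(hC^*C(\tilde y_i-g(t_i))+\theta^{-1}O^*\Delta W_i\big).
\end{align*}
Clip $\hat\Phi$ to $[0,\bar\Phi]$ and return $\e^{\theta\hat\Phi}(1,B^*\hat p)$.
\end{algorithm}

\begin{algorithm}[Multilevel feedback]\label{alg:ml}
Put $\K_0:=0$. For $n\ge1$, compute $\K_n(t,x)$ as follows, with $\chi:=(T-t)/T$.
\begin{enumerate}
\item The rule of level $l$ picks $j\in\{1,\dots,l-1\}$ with probability $\chi2^{-j}$ and returns
\[
\chi^{-1}2^j\big[(\K_j,\|\K_j\|_U^2)-(\K_{j-1},\|\K_{j-1}\|_U^2)\big](s,x').
\]
With the remaining probability it returns $0$.
\item Let $\Xi_0:=0$. For $l\ge1$, let $\Xi_l$ be the output of Algorithm~\ref{alg:loop} at level $l$ with this rule, with $\sigma^\dagger\sim\pi$ and an independent Brownian motion $W$.
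\item For $l=1,\dots,n$, average $d\,2^{n-l}$ independent copies of $\Xi_l-\Xi_{l-1}$. Within each copy the two loops share $(\sigma^\dagger,W)$. Let $(w_n,a_n)$ be the sum of these averages.
\item Return $\K_n(t,x):=\proj(-a_n/\max\{w_n,1\})$.
\end{enumerate}
\end{algorithm}

\paragraph{The controller}
Draw $N$ independent samples from $\mu$, and let $\mu^N$ be their empirical measure. The optimal risk is estimated by
\[
\hat J:=\theta^{-1}\log\max\{w_n(0,(y_0,\mu^N)),1\}.
\]
The controller runs steps 1--3 of Algorithm~\ref{alg:loop} from $(0,(y_0,\mu^N))$ at level $n$, with the rule $(\K_n,\|\K_n\|_U^2)$. It applies $\hat u_i$ to the plant and uses the \emph{measured} increment of $Y$ as $\Delta Y_i$. It does not need the true parameter. This defines an admissible control $\hat u$. All measures that occur are supported on the $N$ samples, so one pass through steps 2--3 costs $N$ PDE steps.

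\begin{theorem}\label{thm:alg}
Let $\theta>\theta_\star$ and $0<\varepsilon<1$, and let $\Uad$ be bounded, which is no restriction by Theorem~\ref{thm:feedback}. One can choose $n$ and $N$ such that
\[
\E|\hat J-J^\star|^2\le\varepsilon^2,\qquad J(\hat u)\le J^\star+\varepsilon .
\]
For every $\delta>0$, the expected number of PDE steps is at most $c_{\delta,d}\,\varepsilon^{-4-\delta}$ for $\hat J$, and at most $c_{\delta,d}\,\varepsilon^{-6-\delta}$ for the entire run of $\hat u$. Both numbers are also at most $(2d)^{c\log(2/\varepsilon)}$.

If only $\theta\ge\theta_\star$ and $\Uad$ is bounded, the same accuracy is reached with an expected number of at most $(2d)^{c(\varepsilon)}$ steps, where $c(\varepsilon)$ depends only on $\varepsilon$ and a data bound.
\end{theorem}

\subsection{Stability of the sampled loop}

We write $i(s):=i$ for $s\in[t_i,t_{i+1})$. The variation of constants formula and~\eqref{eq:sg} show that the state generated from $X_t$ by any $\Uad$-valued control satisfies
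\begin{equation}\label{eq:time}
\int_t^T\|y(s)-y(t_{i(s)})\|_\infty^2\,\dd s\le ch .
\end{equation}
Indeed, the initial value contributes at most $c\min\{1,h/(t_{i(s)}-t)\}$ to the difference, and the bounded source contributes at most $c\sqrt h$.

\begin{lemma}\label{lem:loop}
Fix $\sigma^\dagger\in\Sg$. Let $W$ be a Brownian motion plus a deterministic drift $\phi$ with $\|\phi\|\le1$. Let $u^\circ$ be $\Uad$-valued and adapted to $W$. Let $x^\circ=(y^\circ,\pi^\circ)$ be the information state generated from $(t,x)$ by $u^\circ$ and $\dd Y^\circ=Oy^\circ(\sigma^\dagger)\dd s+\dd W$.

Suppose that at each $(s,x')$ the output $\hat U$ of the rule has the same mean as $(K',\|K'\|_U^2)$ for some $\Uad$-valued random variable $K'$, and that
\begin{equation}\label{eq:rule}
\E\|K'-\K(s,x')\|_U^2+h\,\E|\hat U|^2\le2^{-l}\beta(s)
\end{equation}
for a bounded measurable function $\beta\ge1$. Define
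\begin{align*}
\Delta^2&:=\int_t^T\|\tilde y_{i(s)}-y^\circ(s)\|_\infty^2\,\dd s+\|\tilde y_{2^l}-y^\circ(T)\|_\infty^2+\Big|h\sum_i\hat k_i-\|u^\circ\|^2\Big|^2,\\
\mathcal E&:=2^{-l}\int_t^T\frac{\beta(s)}{\sqrt{T-s}}\,\dd s+\E\int_t^T\|u^\circ(s)-\K(s,x_s^\circ)\|_U^2\,\dd s .
\end{align*}
Then $\E\Delta^2\le c\,\mathcal E$. If all $\hat u_i$ lie in $\Uad$, this remains true when $\Delta Y_i$ is replaced by the plant output $\int_{t_i}^{t_{i+1}}O\hat y(\sigma^\dagger;s)\,\dd s+\Delta W_i$.
\end{lemma}

\begin{proof}
Note that $h\le c\,\mathcal E$, and put $D_i:=\E\dist(\hat x_i,x^\circ_{t_i})^2$. Let $\bar U(s)$ be the mean of the rule at $(s,\hat x_{i(s)})$. Split the error of the control as
\[
(\hat u_{i(s)},\hat k_{i(s)})-(u^\circ(s),\|u^\circ(s)\|_U^2)=m(s)+e(s),\qquad m(s):=(\hat u_{i(s)},\hat k_{i(s)})-\bar U(s).
\]
By \eqref{eq:rule}, \eqref{eq:time} and Lemmas~\ref{lem:filter} and~\ref{lem:Lip},
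\begin{equation}\label{eq:bias}
\E\int_t^{t_i}|e|^2\dd s\le c\,\mathcal E+ch\sum_{j<i}D_j .
\end{equation}

Since $\tau_i$ is uniform, the integrals of $m$ over the cells $[t_i,t_{i+1}]$ are martingale differences. Since $|\bar U|\le c$, we also have $h\,\E|m(s)|^2\le c2^{-l}\bar\beta(s)$, where $\bar\beta$ is the cellwise average of $\beta$. Put $M(r):=\int_r^{t_i}m\,\dd s$. Orthogonality over the full cells, and the Cauchy--Schwarz inequality within each cell, give
\begin{equation}\label{eq:mart}
\E|M(r)|^2\le c2^{-l}\int_r^{t_i}\bar\beta\,\dd s .
\end{equation}
For the $U$-components of $m$ and $M$, integration by parts yields
\[
\int_t^{t_i}S_\sigma(t_i-r)Bm(r)\,\dd r=S_\sigma(t_i-t)BM(t)-\int_t^{t_i}A(\sigma)S_\sigma(t_i-r)BM(r)\,\dd r .
\]
By~\eqref{eq:sg} and the Cauchy--Schwarz inequality, the squared $\|\cdot\|_\infty$-norm of this function is at most
\[
c|M(t)|^2+c\int_t^{t_i}(t_i-r)^{-3/2}|M(r)|^2\dd r .
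\]
By~\eqref{eq:mart} and Fubini's theorem, its expectation is at most $c\alpha_i$, where
\[
\alpha_i:=2^{-l}\int_t^{t_i}(t_i-s)^{-1/2}\bar\beta(s)\,\dd s .
\]
Summing cell by cell gives $h\sum_i\alpha_i\le2\sqrt T\,2^{-l}\int_t^T\beta\,\dd s\le c\,\mathcal E$. Moreover $\alpha_{2^l}\le2\mathcal E$, because on each cell the average of $(T-s)^{-1/2}$ is at most twice its minimum.

The projection defining $\tilde y_i$ does not increase the distance to $y^\circ(t_i)$. Hence the last estimates and~\eqref{eq:bias} bound $\E\|\tilde y_i-y^\circ(t_i)\|_\infty^2$. Step~3 is the filter of Lemma~\ref{lem:filter} with piecewise constant coefficients. That lemma and~\eqref{eq:time} give $\E\,\hel(\hat\pi_i,\pi^\circ_{t_i})^2\le ch+ch\sum_{j<i}D_j$. For the plant output we apply~\eqref{eq:time} to $\hat y$ as well. Altogether,
\[
D_i\le c\Big(\alpha_i+\mathcal E+h\sum_{j<i}D_j\Big).
\]
The discrete Gronwall inequality gives $h\sum_{j<2^l}D_j\le c\,\mathcal E$, and then $D_{2^l}\le c\,\mathcal E$. With~\eqref{eq:time} this bounds the first two terms of $\Delta^2$. The third is the squared integral of the scalar component of $m+e$, and is bounded by~\eqref{eq:bias} and~\eqref{eq:mart}.
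\end{proof}

\subsection{Convergence of the multilevel feedback}

\begin{lemma}\label{lem:ml}
Let $1<\gamma<2$. Uniformly in $t<T$ and $x\in X_t$,
\[
\E|(w_n,a_n)-(w,a)|^2+\E\|\K_n-\K\|_U^2\le c_\gamma(\gamma/2)^n .
\]
The expected total number of passes through steps 1--3 of Algorithm~\ref{alg:loop} in one evaluation is at most $2^n\min\{(cd)^n,\,c_{\gamma,d}\,\gamma^n\}$.
\end{lemma}

\begin{proof}
Put $\beta_j(s):=L\gamma^j\exp(2\lambda\sqrt{T-s})$, with $L\ge1+R^2$ and $\lambda>0$ to be chosen. We prove by induction that the error of level $j$ at time $s$ is at most $2^{-j}\beta_j(s)$. For $j=0$ only the error of $\K_0$ is needed, and the bound is clear. Suppose it holds for all $j<n$. The constants $c$ below do not depend on $L$ and $\lambda$.

For $l\le n$, the mean of the rule of level $l$ telescopes to that of $(\K_{l-1},\|\K_{l-1}\|_U^2)$. Since $h=\chi T2^{-l}$,
\[
h\,\E|\hat U|^2\le c2^{-l}\sum_{j=1}^{l-1}2^j\,\E\|\K_j-\K_{j-1}\|_U^2\le c2^{-l}\sum_{j<l}\beta_j(s).
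\]
Thus~\eqref{eq:rule} holds with $\beta=c\sum_{j<l}\beta_j$. Let $u^\circ$ be the optimal closed-loop control driven by $(\sigma^\dagger,W)$, and let $\Xi:=\e^{\theta\Phi}(1,B^*p(t))$ along this loop. Then $\E\Xi=(w,a)$ by the proof of Theorem~\ref{thm:feedback}. Lemma~\ref{lem:loop} applies with
\[
\mathcal E=\mathcal E_l:=c2^{-l}\sum_{j<l}\int_t^T\frac{\beta_j(s)}{\sqrt{T-s}}\,\dd s .
\]

\emph{Error of one loop.} Condition on $\sigma^\dagger$. Let $\zeta:=\theta^{-1}\int_t^TB^*S(s-t)^*O^*\dd W_s$, and let $\hat\zeta$ be the same integral with $S(t_{i(s)}-t)$ in place of $S(s-t)$. The Gaussian vectors $\zeta$ and $\hat\zeta-\zeta$ are centered. By~\eqref{eq:sg}, their covariance operators have norms at most $c$ and $ch$, and traces at most $cd$ and $cdh$. We have $|\hat\Phi-\Phi|\le c(\Delta+\sqrt h)$ and
\[
\Xi_l-\Xi=\Theta+\big(0,\ (\e^{\theta\hat\Phi}-\e^{\theta\Phi})\zeta+\e^{\theta\hat\Phi}(\hat\zeta-\zeta)\big),\qquad|\Theta|\le c(\Delta+\sqrt h).
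\]
Testing with a unit vector and using the Cauchy--Schwarz inequality gives $|\E(\Xi_l-\Xi)|^2\le c\,\mathcal E_l$.

For the second moment, diagonalize the covariance of $\zeta$. Then $\|\zeta\|_U^2=\sum_k\nu_k\zeta_k^2$, where $\sum_k\nu_k\le cd$ and $\zeta_k=\int\langle\phi_k,\dd W\rangle$ with deterministic $\phi_k$ of norm one. We have $\zeta_k^2\le\e^{\zeta_k}+\e^{-\zeta_k}$. Under the probability density $\e^{\pm\zeta_k-1/2}$, the process $W$ acquires the drift $\pm\phi_k$, which Lemma~\ref{lem:loop} allows. Hence $\E[\Delta^2\zeta_k^2]\le c\,\mathcal E_l$, and
\[
\E|\Xi_l-\Xi|^2\le cd\,\mathcal E_l .
\]

\emph{Induction step.} We have $\E(w_n,a_n)=\E\Xi_n$ and $\E|\Xi_1|^2\le cd$. Also $\|\K_n-\K\|_U\le c|(w_n,a_n)-(w,a)|$, because $w\ge1$ and $\|a\|_U\le c$. The factor $d$ in the variances cancels against the sample sizes. Adding the squared bias and the variances, we see that $2^n$ times the error of level $n$ is at most
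\[
c+c\sum_{l=1}^n2^l\mathcal E_l\le c+c\sum_{j<n}(n-j)\int_t^T\frac{\beta_j(s)}{\sqrt{T-s}}\,\dd s\le c+\frac{c\gamma}{\lambda(\gamma-1)^2}\,\beta_n(t).
\]
This is at most $\beta_n(t)$ if $\lambda$ and $L$ are large enough, depending only on $c$ and $\gamma$.

\emph{Work.} Define $\mathsf C_0:=0$ and
\[
\mathsf C_n(t):=2d\sum_{l=1}^n\Big(1+\frac2T\sum_{j<l}\int_t^T\mathsf C_j(s)\,\dd s\Big).
\]
A loop of level $l$ makes $2^l$ passes, and each pass selects $j$ with probability $\chi2^{-j}$. By induction, the expected number of passes for $\K_n(t,x)$ is therefore at most $2^n\mathsf C_n(t)$. The computation just used gives $\mathsf C_n(t)\le L'\gamma^n\e^{\lambda'(T-t)}$ with $L'$ and $\lambda'$ depending also on $d$. Finally, for $b\ge2$ we have $n\le b^{n-1}$ and $\sum_{j<n}(n-j)b^j\le4b^{n-1}$. Induction then gives $\mathsf C_n\le(18d)^n$.
\end{proof}

\subsection{Approximation of the weights by samples}

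\begin{lemma}\label{lem:part}
Let $x=(\xi,\pi)\in X_t$, where $\pi$ has a positive density $\varpi$ with respect to $\mu$. Let $\pi^N\propto\varpi\mu^N$ and $x^N:=(\xi,\pi^N)$. Then
\[
\E|(w,a)(t,x^N)-(w,a)(t,x)|^2\le\frac{cd}N\,\|\varpi\|_{L^2(\mu)}^2 .
\]
\end{lemma}

\begin{proof}
Let $u$ and $u^N$ be the strict optimal controls for $x$ and $x^N$. Let $\Lambda$ and $\mathcal N_\sigma$ belong to $u$, and put
\[
r(\sigma)^2:=\E_0[\Lambda\|u^N-u\|^2],\qquad I^2:=\int r^2\dd\pi^N,\qquad\mathcal Z:=L^4(\mathbb P_0;L^2(t,T;U)).
\]
By~\eqref{eq:adj} and Gaussian moment bounds, $\|\mathcal N_\sigma\|_{\mathcal Z}\le c\sqrt d$. Apply~\eqref{eq:conv} with $\pi^N$. Then use $F(t,x^N;u^N)\le F(t,x^N;u)$, and~\eqref{eq:vi} for $\pi$. This gives
\[
\frac\kappa2I^2\le\theta\,\Big\|\int\mathcal N_\sigma\,\dd(\pi-\pi^N)\Big\|_{\mathcal Z}\big(\E_0\|u^N-u\|^{4/3}\big)^{3/4}.
\]
By H\"older's inequality, the last factor is at most $r(\sigma)(\E_0\Lambda^{-2})^{1/4}\le c\,r(\sigma)$ for every $\sigma$, and hence at most $cI$. With Lemma~\ref{lem:Gamma} we conclude that
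\[
|(w,a)(t,x^N)-(w,a)(t,x)|\le c\,\Big\|\int\mathcal N_\sigma\,\dd(\pi^N-\pi)\Big\|_{\mathcal Z}+c\,\Big|\int\Gamma_\sigma(\xi(\sigma),u)\,\dd(\pi^N-\pi)\Big| .
\]

Subtract from each integrand its $\pi$-mean, and call the result $\varphi$. Then
\[
\Big\|\int\varphi\,\dd\pi^N\Big\|\le\Big\|\int\varphi\varpi\,\dd\mu^N\Big\|+\sup_\sigma\|\varphi\|\,\Big|\int\varpi\,\dd\mu^N-1\Big| .
\]
Both terms on the right involve averages of $N$ independent centered variables. Hilbert spaces and $\mathcal Z$ have type 2. That is, $\E\|\sum Z_k\|^2\le c\sum\E\|Z_k\|^2$ for independent centered $Z_k$, with an absolute constant~\cite[Ch.~9]{LT}. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Lemma~\ref{lem:ml} and Lemma~\ref{lem:part} with $\varpi=1$ give
\begin{equation}\label{eq:total}
\E|\hat J-J^\star|^2\le c_\gamma(\gamma/2)^n+cd/N .
\end{equation}

For the controller, let $(u^\star,y^\star,\pi^\star)$ be the optimal closed loop for the prior $\mu$, driven by the true parameter and noise of the plant. It is independent of $\mu^N$. Write $\varpi_s=\dd\pi^\star_s/\dd\mu=\e^{\ell}/\int\e^\ell\dd\mu$, where $\ell$ is the exponent in~\eqref{eq:filter}. Up to a bounded term, $\ell$ is a stochastic integral with bounded integrand. Hence
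\[
\E\|\varpi_s\|^2_{L^2(\mu)}\le\E\Big[\int\e^{2\ell}\dd\mu\int\e^{-2\ell}\dd\mu\Big]\le c .
\]
The control $u^\circ:=u^\star$ and its measurement generate from $(y_0,\mu^N)$ the information state $x^\circ_s=(y^\star(s),\pi_s^\circ)$ with $\pi_s^\circ\propto\varpi_s\mu^N$. By~\eqref{eq:law} and Lemma~\ref{lem:part}, $\E\|u^\circ(s)-\K(s,x_s^\circ)\|_U^2\le cd/N$.

Apply Lemma~\ref{lem:loop} with the plant output, $l=n$ and $\beta=c_\gamma\gamma^n$, conditionally on the samples and the true parameter. By~\eqref{eq:time}, the realized costs of $\hat u$ and $u^\star$ differ by at most $c(\Delta+\sqrt h)$. Both costs lie in $[0,\bar\Phi]$. Therefore $(J(\hat u)-J^\star)^2$ obeys a bound of the form~\eqref{eq:total} as well.

Take $N=\lceil cd\varepsilon^{-2}\rceil$, and the least $n\ge1$ such that $c_\gamma(\gamma/2)^n\le\varepsilon^2/2$ for some $\gamma\in(1,2)$. Then $n\le c\log(2/\varepsilon)$, and $2^n\le c_\delta\varepsilon^{-2-\delta}$ for every $\delta>0$. The estimate $\hat J$ needs one run of Algorithm~\ref{alg:ml}, and the controller needs $2^n$ runs. Multiplying the bounds of Lemma~\ref{lem:ml} by $cN$ and $cN2^n$ gives the stated work.

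Finally, let only $\theta\ge\theta_\star$. For $0\le\Phi\le\bar\Phi$, the function $k(s):=\log\E\e^{s\Phi}$ satisfies $0\le k''\le\bar\Phi^2/4$. Thus
\[
0\le\partial_\theta\mathcal R_\theta(\Phi)=\theta^{-2}\int_0^\theta sk''(s)\,\dd s\le\bar\Phi^2/8 .
\]
It suffices to apply the first part with accuracy $\varepsilon/2$ and risk parameter $\theta+\varepsilon/(1+\bar\Phi^2)$.
\end{proof}

\section{Sharpness of the threshold}

We use the APX-hardness of the maximum cut problem on cubic graphs~\cite{AK}. Write $\operatorname{cut}$ for the largest number of edges in a cut of a 3-regular graph with $k$ vertices, so that $\operatorname{cut}\ge3k/4$. Then there is $\varepsilon_1\in(0,1)$ such that computing $\operatorname{cut}/k$ within $\varepsilon_1$ is NP-hard. Passing to $k$ disjoint copies, we may assume that $k$ is a square.

\begin{theorem}\label{thm:hard}
For every $r>1$ there are $M$ and $\varepsilon_0>0$ such that it is NP-hard to compute $J^\star$ within $\varepsilon_0$ for finite-dimensional problems with rational data and data bound $M$, in which $\theta=T=1$, $\mu$ is uniform on $\{-1,1\}$, $\Uad$ is a box, and $\theta_\star\le r\theta$. In the instances constructed, $J$ is not convex.
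\end{theorem}

\begin{proof}
In the construction, one input probes the sign $\sigma$ and a second input bets on it. For a high stake, the value of the information acts as a concave quadratic term in the cost of the first input.

\emph{The system.} Let $E$ be the signed edge--vertex incidence matrix of the graph, so that $\|E\|^2\le6$. Put $\mathcal B:=[-k^{-1/2},k^{-1/2}]^k$. A convex function attains its maximum over $\mathcal B$ at a vertex, so
\[
\mathsf m:=\max_{v\in\mathcal B}|Ev|^2=4\operatorname{cut}/k .
\]
Fix a rational $\nu>0$ with $1+6\nu^2\le\min\{r,2\}$. The rational numbers $\alpha,b\ge1$ and $\tau\in(0,1)$ are chosen below, and $L:=b/\tau$. The control is $u=(v,\omega)\in\mathcal B\times[-1,1]$. The state $y=(y_1,y_2,y_3,y_4)\in\R^k\times\R^k\times\R\times\R$ solves
\[
\dot y_1=\alpha(v-y_1),\quad\dot y_2=\alpha(\sigma y_1-y_2),\quad\dot y_3=\omega-\sigma y_4,\quad\dot y_4=0,\qquad y(0)=(0,0,0,L).
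\]
Let $Oy:=(y_2,\nu Ey_2)$, $C=0$ and $g=g_T=0$, and let $P$ be the orthogonal projection onto the component $y_3$. The data bound does not depend on the graph.

We have $y_2=\sigma\bar v$, where $\bar v$ is the convolution of $v$ with the probability density $\alpha^2t\e^{-\alpha t}$. Hence $\|\bar v\|\le\|v\|$ and $\bar v(t)\in\mathcal B$. The signal is $Oy=\sigma z$ with $z:=(\bar v,\nu E\bar v)$. In particular $\theta_\star\le1+6\nu^2\le r$.

Put $\bar\omega:=\int_0^1\omega\,\dd t$, so that $y_3(1)=\bar\omega-\sigma L$. Averaging over $\sigma=\pm1$ gives
\begin{equation}\label{eq:cosh}
\e^{J(u)}=\E_0\Big[\exp\Big(\tfrac12\big(L^2+\|v\|^2-\|z\|^2+\|\omega\|^2+\bar\omega^2\big)\Big)\cosh\Big(\int_0^1\langle z,\dd Y\rangle-L\bar\omega\Big)\Big].
\end{equation}

\emph{Lower bound.} Pathwise, $\|v\|^2-\|z\|^2\ge-\nu^2\|E\bar v\|^2\ge-\nu^2\mathsf m$. Since $\cosh\ge1$, every admissible control satisfies $J(u)\ge\frac12(L^2-\nu^2\mathsf m)$.

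\emph{Upper bound.} Let $v$ be constant and equal to a vertex of $\mathcal B$ at which $\mathsf m$ is attained. Then $|v|=1$ and $\bar v=\varphi v$, where $\varphi(t)=1-(1+\alpha t)\e^{-\alpha t}$. Since $\int_0^1(1-\varphi^2)\dd t\le4/\alpha$ and $1+\nu^2\mathsf m\le2$, we obtain
\[
\|v\|^2-\|z\|^2\le-\nu^2\mathsf m+8/\alpha .
\]
The variables $Z:=\int_0^{1-\tau}\langle z,\dd Y\rangle$ and $Z':=\int_{1-\tau}^1\langle z,\dd Y\rangle$ are independent centered Gaussians under $\mathbb P_0$, with variances at most $2$ and $2\tau$. Let $[Z]$ denote $Z$ clipped to $[-b,b]$. Take $\omega:=[Z]/b$ on $(1-\tau,1]$, and $\omega:=0$ before. This control is admissible, with $L\bar\omega=[Z]$ and $\|\omega\|^2+\bar\omega^2\le2\tau$. Moreover,
\[
\E_0\cosh(Z-[Z]+Z')\le\e^\tau\big(1+\e^{-b}\,\E_0\e^{2|Z|}\big)\le\e^\tau(1+2\e^{4-b}).
\]
Inserting these bounds into~\eqref{eq:cosh}, we arrive at
\[
0\le J^\star-\frac{L^2}2+2\nu^2\,\frac{\operatorname{cut}}k\le\frac4\alpha+2\tau+2\e^{4-b}.
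\]

Choose $\alpha$, $b$ and $\tau$, depending only on $r$, such that the right-hand side is at most $\varepsilon_0:=\nu^2\varepsilon_1$. Then $J^\star$ within $\varepsilon_0$ determines $\operatorname{cut}/k$ within $\varepsilon_1$. Finally, \eqref{eq:cosh} is invariant under $u\mapsto-u$. The control just constructed therefore satisfies $J(u)=J(-u)<L^2/2=J(0)$, and $J$ is not convex.
\end{proof}

\begin{remark}\label{rem:probe}
A variant of this system shows that probing matters in the convex regime. Let $v$ be scalar with $|v|\le v_\nu:=(1-\nu^2)^{-1}$, and let $Oy:=\nu y_2$ with $0<\nu<1$. Then $\theta_\star\le\nu^2<\theta$. Add a state with $\dot y_5=v/L$ and $y_5(0)=-L$, and include $y_5$ in the terminal cost. The exponent in~\eqref{eq:cosh} gains the terms $L^2/2-\int v\,\dd t+(\int v\,\dd t)^2/(2L^2)$. The lower bound and Jensen's inequality now give
\[
J(u)\ge L^2-\frac{v_\nu}2+\frac{1-\nu^2}2\,\E_0\|v-v_\nu\|^2 .
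\]
The upper bound with $v\equiv v_\nu$ gives $J^\star-L^2\to-v_\nu/2$ as $\alpha,b\to\infty$ and $\tau\to0$. So the optimal $v$ tends to $v_\nu$, whereas without the sensor it tends to $1$. The ratio is unbounded as $\nu\uparrow1$.
\end{remark}

\section{Conclusions and outlook}

The exponential weight of the entropic risk measure and the Gaussian likelihood of the data compete, and the outcome is decided by the gain $\theta_\star$. For $\theta>\theta_\star$, the ensemble state together with the weights~\eqref{eq:filter} supports a unique Lipschitz feedback that is optimal among all admissible causal controls. For bounded constraint sets and $\theta\ge\theta_\star$, any fixed accuracy is reached with a number of PDE steps that is polynomial in $d$ and independent of the other dimensions. For any smaller ratio $\theta/\theta_\star$ the corresponding approximation problem is NP-hard.

The complexity bounds concern rates. Their constants grow rapidly with the data bound, and no claim of practical efficiency is made. The hardness result is a worst-case statement and uses control constraints. It remains open whether work jointly polynomial in $d$ and $1/\varepsilon$ is possible, and whether the theory extends to an infinite horizon or to the pointwise-in-time risk of~\cite{GK}.

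\end{document}
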